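\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\be}{\mathbf e}
\newcommand{\bw}{\mathbf w}

\title{Generic absence of phase transitions in controlled particle systems arising in deep learning: the effect of a common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural SDEs in which all samples share one additive Brownian noise and one adapted control. The drift is bounded, the coefficients have bounded first and second derivatives, and the parameter set is compact. No convexity or smallness is assumed. Without noise, the optimal parameters can jump as the regularization weight varies, and such jumps survive small perturbations. We prove that any nonzero noise, even a scalar one, removes them generically in the sense of Baire. Given a smooth one-parameter family of models, a generic data distribution and a generic smooth perturbation of the drift, the value function on the Wasserstein space is differentiable in the inputs at that distribution for \emph{every} member of the family. If a generic penalty on the parameter path and the output is added, then the optimal relaxed parameters are unique in law for every member, and the parameters trained on finite samples converge in law uniformly over the family. For a tanh network with a pseudo-Huber tracking loss, differentiability along the regularization path holds for generic data with no perturbation of the model. An example with small scalar noise shows that two-parameter families can meet the singular set in a stable way.
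\end{abstract}

\section{Introduction}

The training of a deep residual network can be modeled as the control of many particles by a single control \cite{EHL}. Liao, M\'esz\'aros, Mou and Zhou \cite{LMMZ} studied the stochastic version
\begin{align}\label{intro}
dX^i_t=f\Big(t,\theta_t,X^i_t,\frac1N\sum_{j=1}^N\delta_{X^j_t}\Big)dt+\sigma\,dW_t,\qquad X^i_0=x_i,\quad i=1,\dots,N,
\end{align}
in which one minimizes an empirical loss plus $\frac\lambda2\E\int_0^T|\theta_t|^2dt$ over adapted $\theta$. They showed that the value $V_N$ is the restriction to empirical measures of a function $\mathcal V$ on the Wasserstein space. They also proved that the optimal parameters converge as $N\to\infty$, if the horizon is short or the Hamiltonian is convex in the state. The noise is carried through their estimates, but it is not used.

Outside these regimes the Hamilton--Jacobi--Bellman (HJB) equation for $\mathcal V$ may have shocks. For $\sigma=0$ the picture is familiar: two local minima exchange their order across a hypersurface in the space of data. A typical distribution lies off this hypersurface. However, a curve of problems, obtained by varying $\lambda$ or by moving the data, may have to cross it, and there the trained network jumps. We call this a phase transition. One would not expect the noise in \eqref{intro} to help. A scalar noise diffuses in one of $Nd$ directions, and in the limit in one of infinitely many.

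The {\it first main contribution} of this paper is that such a noise does remove the phase transitions, generically (Theorem \ref{main}). For generic data and a generic perturbation of the drift, an entire one-parameter family of problems avoids the singular set of $\mathcal V$. After a generic perturbation of the penalty, the optimal parameters are unique in law along the whole family. They then converge in law uniformly as $N\to\infty$ (Corollary \ref{conv}). The depth, the dimension, $\lambda>0$ and $\sigma\ne0$ are arbitrary, and $f$ may be nonlinear in $\theta$ and in the measure. For a tanh network with a tracking loss, genericity of the data alone suffices to avoid the singular set (Theorem \ref{tanh}).

The {\it second main contribution} is that this is sharp for scalar noise (Theorem \ref{sharp}). The conclusion fails when $\sigma=0$. For small $\sigma\neq0$, it fails for two-parameter families. In this sense a scalar noise raises the generic codimension of the singular set from one to two, and in general no further.

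The mechanism is as follows. A singularity that cannot be perturbed off a curve belongs to a whole hypersurface of kinks, which we call a wall. During a time $h$ the noise reveals information worth $\sqrt h$, while postponing a decision costs only $h$. This forces the wall to be invariant under a common translation of the inputs. On the other hand, the response of the wall to a change of the first layers records where the inputs are. These two facts are incompatible. The argument needs no smoothness or nondegeneracy of the competing minimizers.

Generic regularity at a single point is known in related settings. Cardaliaguet and Souganidis \cite{CS} proved that the value of a nonconvex mean field control problem is $C^1$ on an open dense set, and noted that the extension to common noise is unclear. Daudin and Delarue \cite{DD} proved uniqueness and stability on an open dense set for entropic neural ODEs. See \cite{BCFH} for stability under strong regularization. These results give more local regularity than ours, but an open dense set may still be cut by walls. For families, Bernard and Contreras \cite{BC}, following Ma\~n\'e \cite{Mane}, showed that a generic Lagrangian has at most $k+1$ ergodic minimizing measures at each point of a $k$-dimensional space of cohomology classes. For $k=1$ that count allows two minimizers, whereas the noise leaves one. Uniqueness has been restored by common noise in linear-quadratic mean field games \cite{FT} and by infinite-dimensional noise \cite{Del}; see also \cite{CJ} for uncontrolled equations. The rounding of phase transitions by quenched disorder \cite{AW} is an analogous effect with a different mechanism.

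Two of our ingredients are classical in spirit. One is the description of kinks by differences of concave functions, due to Zaj\'\i\v cek \cite{Zaj}. The other is regularity in the directions of diffusion; see \cite{Kry}, and \cite{VH} for conservation laws. We prove the versions that we need.

\medskip
{\bf Remarks on the scope.} ``Generic'' always means ``in a residual set''. We prove no convergence rate and no upper bound on the Hausdorff dimension of the singular set. Uniqueness in law is proved for the limit problem, with a penalty that may depend on the whole parameter path. As in \cite{LMMZ}, the parameters are allowed to react to the noise, and our proof depends on this. We do not know whether a noise of rank $k\geq2$ allows $k$-parameter families to avoid the singular set.

\medskip
Section \ref{sec2} states the results, and Section \ref{sec3} contains the estimates. Section \ref{sec4} studies walls and proves the general theorem. Section \ref{sec5} treats tanh networks, and Section \ref{sec6} proves sharpness. Two technical proofs are given in the appendix.

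\section{The control problem, standing assumptions and main results}\label{sec2}

Fix $T>0$, a compact set $\Theta\subset\R^m$, and a compact interval $I$ whose points $s$ index a family of models. A sample is a pair $z=(x,y)\in\mathcal Z:=\R^d\times\mathcal Y$ of an input and a label. Here $\mathcal Y$ is a separable Banach space, and $\mathcal Y=\{0\}$ gives the unlabeled setting of \cite{LMMZ}. The space $\mathcal P_2(\mathcal Z)$ carries the Wasserstein distance $\mathcal W_2$.

We use weak relaxed controls. Let $\mathcal Q$ be the compact space of measures $q=dt\,q_t(d\theta)$ on $[0,T]\times\Theta$. Let $\mathcal U$ be the set of laws $u$ of pairs $(W,q)$ such that $W$ is a $d_0$-dimensional Brownian motion in the filtration $(\mathcal F_t)$ generated by the pair. The set $\mathcal U$ is compact and metrizable, and ordinary controls $q_t=\delta_{\theta_t}$ are dense in it \cite{ENJ}.

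For $\mu\in\mathcal P_2(\mathcal Z)$ the states solve, path by path,
\begin{align}\label{dyn}
X^z_t=x+\int_0^t\Big[\int_\Theta f(s,t',\theta,X^z_{t'},\mu_{t'})\,q_{t'}(d\theta)+b(t',X^z_{t'})\Big]dt'+\sigma(s)W_t,
\end{align}
where $\mu_t$ is the image of $\mu$ under $z\mapsto X_t^z$. The pathwise cost is
\begin{align}\label{cost}
j=\int_{\mathcal Z}\Big[\int_0^TL(s,t,X^z_t,y)dt+U(s,X^z_T,y)+\gamma(q,X^z_T)\Big]\mu(dz)+\frac{\lambda(s)}2\int|\theta-\eta_t|^2q(dt,d\theta).
\end{align}
We put $J(u,s,\mu)=\E^uj$ and $\mathcal V(s,\mu)=\min_{u\in\mathcal U}J(u,s,\mu)$. When $\mu=\frac1N\sum_i\delta_{z_i}$, this is the $N$-sample problem, and we write $V_N$ for its value.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The function $f$ is bounded and continuous. Its derivatives in $(s,x,\mu)$ up to order two are bounded and continuous, in the fully $C^2$ sense of \cite[Chapter 5]{CD}.
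\item The functions $L,U$ are continuous. They are $C^2$ in $(s,x,y)$, with uniformly bounded first and second derivatives.
\item The maps $\lambda:I\to(0,\infty)$ and $\sigma:I\to\R^{d\times d_0}$ are $C^2$, and the reference path $\eta:[0,T]\to\R^m$ is smooth.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. The terms $b$ and $\gamma$ are the perturbations. The drift $b$ belongs to $\mathcal B:=C_b^\infty([0,T]\times\R^d;\R^d)$. The penalty $\gamma$ belongs to the space $\mathcal G$ of functions on $\mathcal Q\times\R^d$ that are bounded and continuous together with all their $x$-derivatives, and Lipschitz in $q$ for the total variation norm, uniformly in $x$. Both are Fr\'echet spaces, so generic perturbations can be taken arbitrarily small.

For $u\in\mathcal U$, let $p^u\in L^2(\mu;\R^d)$ be the gradient of $J$ with respect to displacements of the inputs; see \eqref{first}.

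\begin{definition}
The point $(s,\mu)$ is \emph{regular} if $p^u$ is the same for all optimal $u$, and \emph{singular} otherwise.
\end{definition}

By \eqref{danskin} below, regularity means that $\mathcal V(s,\cdot)$ is Gateaux differentiable at $\mu$ under displacements of the inputs, with $\partial_\mu\mathcal V=p^u$. For an empirical measure it means that $V_N$ is differentiable in $\bx=(x_1,\dots,x_N)$.

\begin{theorem}\label{main}
Suppose that $\sigma(s)\neq0$ for all $s\in I$.
\begin{enumerate}
\item[(i)] Fix $\gamma$, for instance $\gamma=0$. For generic $(\mu,b)\in\mathcal P_2(\mathcal Z)\times\mathcal B$, the point $(s,\mu)$ is regular for every $s\in I$. For each $N$, the same holds for generic $(z_1,\dots,z_N,b)\in\mathcal Z^N\times\mathcal B$.
\item[(ii)] For generic $(\mu,b,\gamma)\in\mathcal P_2(\mathcal Z)\times\mathcal B\times\mathcal G$ and every $s\in I$, the point $(s,\mu)$ is regular, and $q$ has the same law $\pi_s$ under all optimal controls.
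\item[(iii)] Fix $s$, $\gamma$, $N$ and the labels. Consider the open set of pairs $(\bx,\bx')$ for which the inputs stay pairwise distinct along the segment $[\bx,\bx']$. For generic $b$, and a generic pair in this set, $V_N$ is differentiable in the inputs at every point of the segment.
\end{enumerate}
\end{theorem}

By a countable intersection, (i) and (ii) apply to the full regularization path $s=\lambda\in(0,\infty)$.

As in \cite{LMMZ}, a \emph{feedback value} at $(s,\mu)$ is a minimizer over $\Theta$, for some optimal $u$, of
\begin{align}\label{ham}
H(\theta)=\frac{\lambda(s)}2|\theta-\eta_0|^2+\int f(s,0,\theta,x,\mu_0)\cdot p^u(z)\,\mu(dz).
\end{align}
At a regular point it is unique if, for instance, $\Theta$ is convex and $f$ is affine in $\theta$.

\begin{corollary}\label{conv}
Let $\mu^N\to\mu$ in $\mathcal P_2(\mathcal Z)$ be empirical measures.
\begin{enumerate}
\item[(i)] Let $(\mu,b,\gamma)$ be as in Theorem \ref{main}(ii). Let $\pi^N_s$ be the law of $q$ under any $\varepsilon_N$-optimal control at $(s,\mu^N)$, where $\varepsilon_N\to0$. Then $s\mapsto\pi_s$ is continuous and, for any metric inducing weak convergence,
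\[\lim_{N\to\infty}\sup_{s\in I}\operatorname{dist}(\pi^N_s,\pi_s)=0.\]
\item[(ii)] Suppose that for every $s\in I$ the point $(s,\mu)$ is regular and \eqref{ham} has a unique minimizer $\theta^*(s)$. Then $\theta^*$ is continuous, and any feedback values at $(s,\mu^N)$ converge to $\theta^*(s)$ uniformly on $I$.
\end{enumerate}
\end{corollary}

For the next network the drift need not be perturbed. The function $\tanh$ acts componentwise.

\begin{theorem}\label{tanh}
Let $f=\theta\tanh(x)$, with $\theta$ in the closed ball $\Theta$ of radius $R$ centered at $0$ in $\R^{d\times d}$. Let $b=0$ and $\gamma=0$. Let $s=\lambda\in I\subset(0,\infty)$, with $L$, $U$ and $\sigma\ne0$ independent of $s$. Fix $M>0$. There is $R_0$, independent of the data, such that for $R\geq R_0$ and $\|\eta\|_\infty<M$ the constraint $\theta\in\Theta$ is inactive and the following hold.
\begin{enumerate}
\item[(i)] For generic $(\mu,\eta)\in\mathcal P_2(\mathcal Z)\times\{\eta\in C^\infty:\|\eta\|_\infty<M\}$, the point $(\lambda,\mu)$ is regular for every $\lambda\in I$.
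\item[(ii)] Let $\mathcal Y=C([0,T];\R^d)$ and $L(t,x,y)=\sqrt{1+|x-y(t)|^2}$. Fix any such $\eta$, for instance $\eta=0$. For generic $\mu$, the point $(\lambda,\mu)$ is regular for every $\lambda\in I$.
\end{enumerate}
Both statements also hold for generic samples of each fixed size, and Corollary \ref{conv}(ii) applies in both cases.
\end{theorem}

\begin{theorem}\label{sharp}
Let $d=d_0=T=1$, $\mathcal Y=\{0\}$, $f=\theta\tanh x$, $\Theta=[-R,R]$ with $R\geq3$, and $L=0$. Put $\bar x=\operatorname{arsinh}1$ and $\bar\mu=\frac12(\delta_{\bar x}+\delta_{-\bar x})$. Each of the following holds for a suitable $U\in C_c^\infty(\R)$ and $\rho>0$.
\begin{enumerate}
\item[(i)] Let $\sigma=0$. For every $(\mu,b,\gamma,\eta)$ near $(\bar\mu,0,0,0)$, there is $\lambda\in[1-\rho,1+\rho]$ at which $\mu$ is singular and there are two distinct deterministic optimal controls.
\item[(ii)] Let $\lambda=1$, $\gamma=0$ and $\eta=0$. For every $(\mu,b,\sigma)$ near $(\bar\mu,0,0)$, there is $(\tau,\kappa)\in[-\rho,\rho]^2$ such that the image $\mu^{\tau,\kappa}$ of $\mu$ under $x\mapsto(1+\kappa)x+\tau$ is singular. For these $b,\sigma$ and every even $N$, the singular set of $V_N$ has positive $(N-2)$-dimensional Hausdorff measure.
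\end{enumerate}
\end{theorem}

\section{Uniform estimates and differentiability along the noise}\label{sec3}

Write $\|\cdot\|_{(2)}$ for the supremum of a function and its $x$-derivatives up to order two. The following estimates are proved in Appendix \ref{app}.

\begin{lemma}\label{est}
\begin{enumerate}
\item[(a)] The cost $J$ is jointly continuous in $(u,s,\mu,b,\gamma,\eta)$ and the matrix $\sigma$.
\item[(b)] Move $(s,b,\gamma,\eta)$ with constant velocity $(s',b',\gamma',\eta')$, and move each sample $z$ with velocity $\psi(z)\in\mathcal Z$, where $\psi$ is bounded. Along this line,
\[|j''|\le C\Big((1+\|W\|_\infty^2)|s'|^2+\|\psi\|^2_{L^2(\mu)}+\|b'\|_{(2)}^2+\|\gamma'\|_{(2)}^2+\|\eta'\|_\infty^2\Big).\]
The constant depends only on the bounds in Assumption \ref{ass} and on $\|b\|_{(2)},\|\gamma\|_{(2)},\|\eta\|_\infty$. In particular it does not depend on $\mu$ or $N$.
\item[(c)] There is a pathwise adjoint state $P^z_t$, bounded by $C$ and Lipschitz in $t$, with the following property. The derivatives of $J$ under a displacement $\psi$ of the inputs, and under a change $b'$ of the drift, are
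\begin{align}\label{first}
\int p^u\cdot\psi\,d\mu\quad\text{with } p^u(z)=\E^uP^z_0,\qquad\text{and}\qquad \E^u\int_0^T\!\!\int P^z_t\cdot b'(t,X^z_t)\,\mu(dz)\,dt.
\end{align}
\end{enumerate}
\end{lemma}

We use three consequences repeatedly. First, by (a) and compactness, optimal controls exist, and limits of optimal controls for converging problems are optimal. Second, by (b), the first derivatives of $J$ are locally uniform limits of difference quotients. They are therefore jointly continuous when $\psi$ is bounded and Lipschitz. Third, along any line as in (b), the right and left derivatives of the value are given by Danskin's formula
\begin{align}\label{danskin}
\partial^+\mathcal V=\min_{u\text{ optimal}}\partial J(u),\qquad \partial^-\mathcal V=\max_{u\text{ optimal}}\partial J(u).
\end{align}

\begin{lemma}\label{noise}
At any $(s,\mu)$, the vector $\sigma^\top\int p^u\,d\mu$ is the same for all optimal $u$.
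\end{lemma}

\begin{proof}
Take independent realizations $(B^1,q^1)$ and $(B^2,q^2)$ of two optimal controls, and a further independent Brownian motion $B$. For $\tau\in\R^{d_0}$, let $j^i(\tau)$ be the pathwise cost of $(B^i,q^i)$ when all inputs are translated by $\sigma\tau$. By Lemma \ref{est},
\begin{align}\label{taylor}
j^i(\tau)\le j^i(0)+\Xi^i\cdot\tau+C|\tau|^2,
\end{align}
where $\Xi^i=\sigma^\top\int P_0^{i,z}\mu(dz)$ is bounded. We must show that the vectors $a_i=\E\Xi^i$ coincide.

Fix $h>0$, and let $\iota\in\{1,2\}$ be the smallest index minimizing $a_i\cdot B_h$. On $[0,h]$ let $W=B$ and use a fixed parameter value. For $t\geq h$ put
\[W_t=B_h+B^\iota_t-B^\iota_h,\qquad q_t=q_t^\iota.\]
This is an admissible control. Compare its trajectory with the one driven by $(B^\iota,q^\iota)$ from the inputs translated by $\sigma(B_h-B^\iota_h)$. Since the drift is bounded, the two are within $Ch$ at time $h$. Afterwards they solve the same equation, so they stay within $Ch$. The running costs on $[0,h]$ and the penalties $\gamma$ also differ by $O(h)$ in expectation.

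The index $\iota$ is independent of both given controls. Thus \eqref{taylor} gives
\[\mathcal V\le\E j^\iota(B_h-B_h^\iota)+Ch\le\mathcal V-|a_1-a_2|\sqrt{\frac h{2\pi}}+\sum_{i=1}^2\big|\E[\Xi^i\cdot B_h^i]\big|+Ch.\]
The variables $B^i_h/\sqrt h$ are bounded in $L^2$ and lie in the Gaussian space of $B^i$. Their covariance with each fixed $B^i_t$ tends to zero. Hence they converge weakly to zero, and the sum above is $o(\sqrt h)$. Dividing by $\sqrt h$ and letting $h\to0$ gives $a_1=a_2$.
\end{proof}

\section{Shock walls and generic regularity}\label{sec4}

\subsection{From singular families to walls}

\begin{lemma}\label{baire}
Let $\mathcal M$ be a nonempty metrizable Baire space. Let $\Phi:I\times[-\rho,\rho]\times\mathcal M\to\R$ be continuous, and concave in its first two variables. Suppose that for every $m\in\mathcal M$ and $|r|\le\rho/2$ there is $s\in I$ such that $\Phi(s,\cdot,m)$ is not differentiable at $r$.

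Then there are $s_0\in I$, numbers $\alpha<\alpha'$ and a nonempty open set $O\subset\mathcal M$ with the following property. For every $m\in O$, both $\alpha$ and $\alpha'$ are supergradients of $\Phi(s_0,\cdot,m)$ at a common point of $[-\rho/2,\rho/2]$.
\end{lemma}

\begin{proof}
For rationals $\alpha<\alpha'$, let $C_{\alpha\alpha'}$ be the closed set of pairs $(s,m)$ for which such a common point $r$ exists. Put
\begin{align}\label{legendre}
\Psi_\alpha(s,m)=\max_{|r|\le\rho}\big(\Phi(s,r,m)-\alpha r\big),\qquad G_{\alpha\alpha'}=\frac{\Psi_\alpha-\Psi_{\alpha'}}{\alpha'-\alpha}.
\end{align}
Each $\Psi_\alpha$ is continuous, and concave in $s$. On $C_{\alpha\alpha'}$ the common point attains both maxima, so it equals $G_{\alpha\alpha'}(s,m)$.

Fix $m$. By hypothesis, the images under $G_{\alpha\alpha'}(\cdot,m)$ of the sections $C_{\alpha\alpha'}(m)\subset I$ cover $[-\rho/2,\rho/2]$. So one of these images, which we write as $G(C)$, is not meager. We claim that $C$ contains an interval.

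Let $A$ be the open set of interior points of $I$ near which $G$ is strictly monotone. Outside a countable set, both concave functions in $G$ are differentiable and their one-sided derivatives are continuous. Any such point with $G'\ne0$ lies in $A$. Hence $G'=0$ on $I\setminus A$ up to a countable set. Therefore $G(I\setminus A)$ is a compact null set, and so is nowhere dense. The set $A$ is a countable union of compact intervals on which $G$ is a homeomorphism onto its image. If $C$ were nowhere dense, $G(C\cap A)$ would thus be meager too. This proves the claim.

Consequently $\mathcal M$ is covered by the closed sets $\{m:(s_0,m)\in C_{\alpha\alpha'}\}$ with $s_0,\alpha,\alpha'$ rational. One of them has nonempty interior.
\end{proof}

\subsection{Walls are invariant under common translations}

We work in Hilbert coordinates. Fix $N$ and base values of $(b,\gamma,\eta,y_1,\dots,y_N)$. In the Fr\'echet space of these variables, fix countably many \emph{test directions} $\beta_k$. Choose $\epsilon_k>0$ so small that $a\mapsto\sum_ka_k\epsilon_k\beta_k$ is continuous on $\ell^2$. A point
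\[\xi=(\bx,a)\in\mathcal H:=(\R^d)^N\times\ell^2,\qquad|\xi|^2=\frac1N\sum_i|x_i|^2+|a|^2,\]
stands for the $N$-sample problem with inputs $\bx$ and with the base values shifted by $\sum_ka_k\epsilon_k\beta_k$. We regard each $\beta_k$ as a vector of $\mathcal H$, and write $V$ for the value in these coordinates.

Let $v\in\mathcal H$ and $\rho>0$. By Lemma \ref{est}(b), $J(u,s,\cdot)$ is $C^1$ on $\mathcal H$, and there is $K$ such that
\begin{align}\label{concave}
(s,r,\xi)\mapsto V(s,\xi+rv)-K(s^2+r^2+|\xi|^2)\quad\text{is concave for }|r|\le\rho,\ |a|<1.
\end{align}
If the test directions do not move the labels, $K$ can be chosen independent of $N$ for $|v|$ bounded.

\begin{definition}
Fix $s$. A \emph{wall} in the direction $v$ over a nonempty open set $O\subset\{|a|<1\}$ is a function $G:O\to[-\rho/2,\rho/2]$ with the following property. For some $\alpha<\alpha'$ and all $\xi\in O$, both $\alpha$ and $\alpha'$ are supergradients of $r\mapsto V(s,\xi+rv)-Kr^2$ at $G(\xi)$.
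\end{definition}

We write $\hat\xi=\xi+G(\xi)v$, and denote the inputs of $\hat\xi$ by $\hat x_i$. Fix $e\neq0$ in the range of $\sigma(s)$, and put $\be=((e,\dots,e),0)\in\mathcal H$.

\begin{lemma}\label{cylinder}
A wall $G$ is Gateaux differentiable on a residual set $\mathcal D\subset O$ with the following properties.
\begin{enumerate}
\item[(a)] For $\xi\in\mathcal D$ there are optimal controls $u,u'$ at $\hat\xi$ and a number $c\ge\alpha'-\alpha$ such that
\begin{align}\label{normal}
DJ(u,\hat\xi)-DJ(u',\hat\xi)=-c\,DG(\xi),\qquad DG(\xi)[v]=-1.
\end{align}
\item[(b)] If $DG[w]=0$ on a dense subset of $\mathcal D$, then $G$ is constant on every segment in $O$ parallel to $w$.
\item[(c)] For $\xi$ in a residual set $\mathcal D'\subset\mathcal D$ and all sufficiently small rational $\tau$,
\begin{align}\label{shift}
\xi+\tau\be\in\mathcal D,\qquad G(\xi+\tau\be)=G(\xi),\qquad DG(\xi+\tau\be)=DG(\xi).
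\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\Psi_\alpha$ and $\Psi_{\alpha'}$ by \eqref{legendre} from $V(s,\xi+rv)-Kr^2$. By \eqref{concave}, they are continuous and become concave after subtracting $K|\xi|^2$. Mazur's theorem \cite{Phelps} says that a continuous concave function on an open convex subset of a separable Banach space is Gateaux differentiable on a residual set. Let $\mathcal D$ be the subset of $O$ where both functions are. On $O$ we have
\[G=\frac{\Psi_\alpha-\Psi_{\alpha'}}{\alpha'-\alpha},\qquad V(s,\xi+G(\xi)v)=\Psi_\alpha+\alpha G+KG^2.\]
Both expressions are Gateaux differentiable on $\mathcal D$.

(a) Let $u$ be optimal at $\hat\xi$. The nonnegative function $\xi'\mapsto(J(u,\cdot)-V)(\xi'+G(\xi')v)$ vanishes at $\xi$, so its derivative there is zero. Hence, for each $w$, the quantity
\[DJ(u,\hat\xi)[w]+DG(\xi)[w]\,DJ(u,\hat\xi)[v]\]
does not depend on $u$. By \eqref{danskin}, there are optimal $u,u'$ with $c:=(DJ(u,\hat\xi)-DJ(u',\hat\xi))[v]\ge\alpha'-\alpha$. Subtraction gives the first identity in \eqref{normal}. Evaluating it at $v$ gives the second.

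(b) For a continuous concave function, the right derivative $\partial_w^+$ along $w$ is lower semicontinuous and the left derivative $\partial^-_w$ is upper semicontinuous. Approach any point of $O$ from the dense set on which $\partial_w\Psi_\alpha=\partial_w\Psi_{\alpha'}$. This gives
\[\partial_w^+\Psi_\alpha\le\partial_w^-\Psi_{\alpha'},\qquad\partial_w^+\Psi_{\alpha'}\le\partial_w^-\Psi_{\alpha}\qquad\text{on }O.\]
On each segment parallel to $w$, the Lipschitz function $G$ therefore has derivative zero almost everywhere.

(c) Lemma \ref{noise} and \eqref{normal} give $DG[\be]=0$ on $\mathcal D$. By (b), $G(\cdot+\tau\be)=G$ near any given point of $O$, for all small $\tau$. Take $\mathcal D'=O\setminus\bigcup_{\tau\in\mathbb Q}\big((O\setminus\mathcal D)-\tau\be\big)$.
\end{proof}

Fix a probability density $\varrho\in C_c^\infty(0,T)$. Consider the drifts
\begin{align}\label{probes}
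b_{k,\psi}(t,x)=k\varrho(kt)\psi(x),\qquad k\geq1,
\end{align}
where $\psi$ runs over a countable subset of $C_c^\infty(\R^d;\R^d)$ that is dense for the uniform norm.

\begin{lemma}\label{rigid}
Suppose that the test directions include \eqref{probes}. Then $\nabla_{\bx}G(\xi)=0$ at every $\xi\in\mathcal D'$ for which the points $\hat x_i$ are pairwise distinct.
\end{lemma}

\begin{proof}
By \eqref{first} and dominated convergence, for every control and at every point of $\mathcal H$,
\[\lim_{k\to\infty}DJ[b_{k,\psi}]=\sum_i\psi(x_i)\cdot\partial_{x_i}J.\]
Put $\nu_i=\partial_{x_i}G(\xi)$. Apply \eqref{normal} at $\xi+\tau\be$ and use \eqref{shift}. For all small rational $\tau$ we obtain
\[\lim_{k\to\infty}DG(\xi)[b_{k,\psi}]=\sum_i\psi(\hat x_i+\tau e)\cdot\nu_i.\]
The left side does not depend on $\tau$. Hence $\sum_i\nu_i\delta_{\hat x_i}=\sum_i\nu_i\delta_{\hat x_i+\tau e}$. For small $\tau\neq0$ these $2N$ points are distinct, so every $\nu_i$ vanishes.
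\end{proof}

\subsection{Proofs of the general results}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Fix $N$, a coordinate vector $v$ of the inputs, and $\delta>0$. Consider the set of $(z_1,\dots,z_N,b)$ for which, at some $s\in I$, two optimal controls have derivatives $DJ[v]$ differing by at least $\delta$. This set is closed, because $I\times\mathcal U^2$ is compact. It suffices to prove that it has empty interior.

Suppose not, and choose an interior point with distinct inputs. Use it as base point, with the test directions \eqref{probes}. Take for $\mathcal M$ a small ball around it in $\mathcal H$, and take $\rho$ small. By \eqref{danskin} and \eqref{concave}, Lemma \ref{baire} applies to $\Phi=V(s,\xi+rv)-K(s^2+r^2)$. It gives a wall in the direction $v$, for some $s_0$, on which the inputs are distinct. Lemma \ref{rigid} gives $DG[v]=0$ on $\mathcal D'$, contradicting \eqref{normal}.

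Now consider $\mathcal P_2(\mathcal Z)$. Since $\mathcal Z$ is separable, there is a countable family of bounded Lipschitz fields $\psi:\mathcal Z\to\R^d$ whose span is dense in $L^2(\mu;\R^d)$ for every $\mu$. For each $\psi$ and $\delta$, define a closed set as above, with $\int p^u\cdot\psi\,d\mu$ in place of $DJ[v]$. Suppose that it has nonempty interior. Empirical measures are dense, so for some $N$ its preimage in $\mathcal Z^N\times\mathcal B$ contains a nonempty open set. This contradicts the finite-sample statement.

(ii) The closed sets just considered remain closed when $\gamma$ varies. All their sections at fixed $\gamma$ have empty interior, so they have empty interior. This proves the regularity assertion.

Let $\Gamma(q)$ be a finite product of integrals $\int\zeta\,dq$, with each $\zeta$ in a fixed countable dense subset of $C([0,T]\times\Theta)$. These functions belong to $\mathcal G$. By the Stone--Weierstrass theorem they determine laws on $\mathcal Q$. Fix $\Gamma$ and $\delta>0$. It suffices to show that the closed set of $(\mu,b,\gamma)$ for which
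\[\E^u\Gamma-\E^{u'}\Gamma\geq\delta\quad\text{for some $s\in I$ and some optimal $u,u'$}\]
has empty interior. Suppose that it has an interior point, and use it as base point.

Choose a smooth $\chi:\R^d\to[0,1]$ that equals $0$ on $\{|x|\le1\}$ and $1$ on $\{|x|\geq2\}$. As test directions take the drifts \eqref{probes}, the penalty $v=\Gamma$, and the penalties $\gamma_n(q,x)=\Gamma(q)\chi(x/n)$. Apply Lemma \ref{baire} with $\mathcal M$ a small ball in $\mathcal P_2(\mathcal Z)\times\ell^2$. We obtain $s_0$, slopes $\alpha<\alpha'$ and an open set $\mathcal O$. For every $N$ and every choice of labels, there is then a wall over the preimage $O$ of $\mathcal O$ in $\mathcal H$, provided $O\neq\emptyset$. The slopes do not depend on $N$.

The direction $v$ does not move the inputs, so Lemma \ref{rigid} applies on a dense subset of $\mathcal D$. By Lemma \ref{cylinder}(b), $G$ is constant on every segment in $O$ along which only the inputs move. We contradict this by turning one sample into an outlier.

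Choose $(\mu^0,a^0)\in\mathcal O$ with $\mu^0$ the empirical measure of $N_0$ points. Repeat each point $n^3$ times, to obtain a sample of size $N=N_0n^3$ and a point $\xi^0\in O$. Let $w\in\mathcal H$ move the first input by a distance $4n$. Since $|w|=4n/\sqrt N\to0$, the segment $[\xi^0,\xi^0+w]$ lies in $O$ for large $n$. Thus $G(\cdot+w)=G$ near $\xi^0$. Choose $\xi$ there, with each input within distance $1$ of the corresponding input of $\xi^0$, such that $\xi$ and $\xi+w$ lie in $\mathcal D$. Then $DG(\xi)=DG(\xi+w)$.

The drift is bounded. So, for large $n$ and outside the event $\{|\sigma W_T|>n/2\}$, the integral $\int\chi(x/n)\mu_T(dx)$ equals $0$ for the inputs of $\xi$ and $1/N$ for those of $\xi+w$. At either point, \eqref{normal} gives
\[c=(\E^u-\E^{u'})\Gamma\geq\alpha'-\alpha,\qquad-c\,DG[\gamma_n]=(\E^u-\E^{u'})\Big[\Gamma(q)\int\chi(x/n)\,\mu_T(dx)\Big].\]
With $C$ independent of $n$, it follows that
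\[|DG(\xi)[\gamma_n]|\le Ce^{-n^2/C},\qquad\Big|DG(\xi+w)[\gamma_n]+\frac1{N_0n^3}\Big|\le Ce^{-n^2/C}.\]
These bounds are incompatible for large $n$.

(iii) Write the segment as $\bx+\tau\bw$ with $\tau\in[0,1]$. Repeat the finite-sample argument of (i), with $\tau$ in place of $s$ and with $(\xi,\bw)$ as the variable in $\mathcal M$. Lemma \ref{baire} produces some $\tau_0$. After freezing $\bw$ and translating by $\tau_0\bw$, we obtain a wall in an input direction on which the inputs are distinct. This is impossible. So the assertion holds for generic $(\bx,\bx',b)$. By the Kuratowski--Ulam theorem, for generic $b$ the corresponding section is residual.
\end{proof}

\begin{proof}[Proof of Corollary \ref{conv}]
Let $s_N\to s$. Every limit point of $\varepsilon_N$-optimal controls at $(s_N,\mu^N)$ is optimal at $(s,\mu)$. Hence $\pi^N_{s_N}\to\pi_s$. The same argument applies to subsequences, and with $\mu$ in place of $\mu^N$. Since $I$ is compact, (i) follows.

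The integral in \eqref{ham} is the derivative of $J$ along the bounded Lipschitz field $f(s,0,\theta,\cdot,\mu_0)$. It is a uniform limit of difference quotients, so it is continuous in $(\theta,u,s,\mu)$. Limits of feedback values are therefore feedback values, and (ii) follows in the same way.
\end{proof}

\section{Example: tanh networks with an unperturbed drift}\label{sec5}

We work in the setting of Theorem \ref{tanh}. Write $F(x)\theta=\theta\tanh(x)$, so that $F(x)^\top p=p\otimes\tanh(x)$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{pmp}
There is $R_0$, independent of $\mu$, such that the following holds for $R\geq R_0$, $\lambda\in I$ and $\|\eta\|_\infty<M$. Every optimal control has the form $q_t=\delta_{\theta_t}$, with $|\theta_t|<R_0$ and
\begin{align}\label{foc}
\theta_t=\eta_t-\lambda^{-1}\E\Big[\int F(X^z_t)^\top P^z_t\,\mu(dz)\,\Big|\,\mathcal F_t\Big]\qquad\text{a.e.}
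\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{tanh}]
As in the proof of Theorem \ref{main}(i), it suffices to exclude a wall in an input direction for finite $N$. Fix an index $l$ with $e^l\neq0$. We may assume that the $l$-th coordinates $\hat x_i^l$ are pairwise distinct on the wall. In case (i), the test directions change one entry of $\eta$ by $k\varrho(kt)$. In case (ii), they change one component of one label $y_i$ by $k^2\varrho(kt)$.

Take $\xi\in\mathcal D'$ and put
\[\nu_i=\partial_{x_i}G(\xi),\qquad\Lambda(\tau)=\sum_iF(\hat x_i+\tau e)^\top\nu_i.\]
We claim that $\Lambda$ is constant. For small rational $\tau$, take $u,u',c$ from \eqref{normal} at $\xi+\tau\be$, and write $\Delta=\E^u-\E^{u'}$. By \eqref{foc}, $\Delta\theta_t$ has a continuous version. By \eqref{first} and \eqref{shift},
\begin{align}\label{jump}
\lim_{t\to0}\Delta\theta_t=c\lambda^{-1}\Lambda(\tau).
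\end{align}

In case (i), the derivatives of $J(u)$ and $J(u')$ in a direction $\eta'$ differ by $-\lambda\int\eta'_t\cdot\Delta\theta_t\,dt$. By \eqref{normal} and \eqref{jump}, each entry of $\Lambda(\tau)$ is the limit of $DG(\xi)$ along the corresponding test directions. This limit does not depend on $\tau$. Since $\Lambda$ is analytic, it is constant.

In case (ii), write $\phi=\sqrt{1+|\cdot|^2}$ and $x_i=\hat x_i+\tau e$. The derivative of $J$ in a direction $y'$ of the $i$-th label is $-\frac1N\E\int\nabla\phi(X^i_t-y_i(t))\cdot y'(t)\,dt$. The control is bounded. Hence, in $L^1$ as $t\to0$,
\[\nabla\phi(X^i_t-y_i(t))=\nabla\phi(x_i+\sigma W_t-y_i(t))+D^2\phi(x_i-y_i(0))F(x_i)\int_0^t\theta_{t'}dt'+o(t).\]
The first term on the right has the same expectation under $u$ and $u'$. We insert the test directions, let $k\to\infty$, and use \eqref{normal} and \eqref{jump}. This shows that
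\[D^2\phi(\hat x_i+\tau e-y_i(0))\,F(\hat x_i+\tau e)\,\Lambda(\tau)\]
takes the same value for all small rational $\tau$. This function is analytic on $\R$ and tends to zero at infinity, so it vanishes identically. As $D^2\phi$ is invertible, $F(\hat x_i+\tau e)\Lambda(\tau)=0$. Taking the scalar product with $\nu_i$ and summing over $i$ gives $|\Lambda(\tau)|^2=0$. This proves the claim.

The $l$-th column of $\Lambda$ is $\sum_i\nu_i\tanh(\hat x_i^l+\tau e^l)$. Its meromorphic continuation has residue $\nu_i/e^l$ at $\tau=(\frac\pi2\sqrt{-1}-\hat x_i^l)/e^l$. Since it is constant, all $\nu_i$ vanish. This contradicts $DG(\xi)[v]=-1$.
\end{proof}

\section{Examples of persistent singularities}\label{sec6}

We work in the setting of Theorem \ref{sharp}. Let $\zeta(x)=\log|\sinh x|$. For $g\in C_c^\infty(\R)$ put $U=g\circ\zeta$, with $U(0)=0$. Define
\[Q_t=\int_0^t\!\int\theta\,q_{t'}(d\theta)\,dt',\qquad\vartheta(u)=-\int p^u(x)\tanh x\,\mu(dx).\]
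When $\sigma,b,\gamma,\eta$ vanish, we have $\zeta(X_1^x)=\zeta(x)+Q_1$. By Jensen's inequality, a control is then optimal at $\bar\mu^{\tau,\kappa}$ exactly when it is almost surely constant in time and equal to a minimizer of
\begin{align}\label{reduced}
Q\mapsto\frac\lambda2Q^2+\frac12\sum_\pm g\big(Q+\zeta((1+\kappa)\bar x\pm\tau)\big).
\end{align}
Since $\zeta'=\coth$, such a control has $\vartheta(u)=\lambda\E^uQ_1$ when the minimizers are interior.

\begin{proof}[Proof of Theorem \ref{sharp}(i)]
Choose $g$ so that $\frac12Q^2+g(Q)$ has exactly the minimizers $1$ and $2$. For $\lambda$ close to $1$, all minimizers of $\frac\lambda2Q^2+g(Q)$ are close to one of these two values. Comparison with $Q=2$ and $Q=1$ shows that they satisfy $|Q|\geq2$ if $\lambda<1$, and $|Q|\le1$ if $\lambda>1$.

Fix $\rho$ small and consider $(\mu,b,\gamma,\eta)$ near $(\bar\mu,0,0,0)$. Since $\sigma=0$, deterministic optimal controls exist. By compactness, for $|\lambda-1|\le\rho$ each of them has $\vartheta$ within $1/4$ of $1$ or of $2$. Only the first type occurs at $1+\rho$, and only the second at $1-\rho$. The sets of $\lambda$ at which each type occurs are closed, nonempty, and cover the interval. So they intersect.
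\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(ii)]
The singularity will lie near a point where a deterministic shock is tangent to the direction of the noise.

{\it Step 1: the deterministic shock.} Choose $g$ so that $\frac12Q^2+g(Q)$ has exactly the minimizers $\pm1$, with $g''(1)=0$ and $g''(-1)=2$. For $\rho$ small and $(\tau,\kappa)\in[-\rho,\rho]^2$, the minimizers of \eqref{reduced} lie on two smooth branches $Q^\pm(\tau,\kappa)$, within $1/8$ of $\pm1$. Let $S(\tau,\kappa)$ be the cost of $Q^-$ minus the cost of $Q^+$. It is even in $\tau$, and $S(0,0)=0$. From $g'(\pm1)=\mp1$, $\zeta'(\bar x)=\sqrt2$ and $\zeta''(\bar x)=-1$ we find
\[\partial_\kappa S(0,0)=2\sqrt2\,\bar x,\qquad\partial^2_{\tau}S(0,0)=2\big(g''(-1)-g''(1)\big)-2=2.\]
Reduce $\rho$ so that both derivatives are positive on the square.

We claim that for all $(\mu,b,\sigma)$ near $(\bar\mu,0,0)$, some point of the square has two optimal controls whose values of $\vartheta$ differ by at least $1/8$. This is a closed condition on $(\mu,b,\sigma)$. If the claim is false, the condition therefore fails along a sequence $(\mu_n,b_n,\sigma_n)\to(\bar\mu,0,0)$ with each $\mu_n$ empirical.

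{\it Step 2: an extremal point.} Let $n$ be large. All optimal controls have $\vartheta>3/4$ on the edge $\kappa=\rho$, and $\vartheta<0$ at $(0,-\rho)$. Let $\kappa_n<\rho$ be the largest $\kappa$ for which some optimal control at some $(\tau,\kappa)$ has $\vartheta\le1/2$. Call this point $(\tau_n,\kappa_n)$ and this control $u_n$. By approximation from above, every point $(\tau,\kappa_n)$ has an optimal control with $\vartheta\geq1/2$. Hence
\begin{align}\label{barrier}
\vartheta(u)\geq\tfrac38\quad\text{for all optimal $u$ at all }(\tau,\kappa_n),\ |\tau|\le\rho.
\end{align}
Let $(\tau_*,\kappa_*)$ be a limit point of $(\tau_n,\kappa_n)$. There the limit problem has an optimal control with $\vartheta\in[3/8,1/2]$. It must use both branches, so $S(\tau_*,\kappa_*)=0$. By \eqref{barrier}, $S(0,\kappa_*)\geq0$. Since $S$ is even and strictly convex in $\tau$, we get $\tau_*=0$, and then $\kappa_*=0$.

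{\it Step 3: dependence on the initial time.} Let $V^n(t,\bx)$ be the value of the $n$-th problem started at time $t$. Rescale $[t,1]$ to $[0,1]$. This gives a family indexed by $s=t\le1/2$, with regularization weight $1-t$, noise $\sqrt{1-t}\,\sigma_n$, and drift
\[(1-t)\big[\theta\tanh x+b_n(t+(1-t)t',x)\big]\quad\text{at time }t'.\]
It satisfies Assumption \ref{ass} uniformly in $n$. In the limit problem at $\bar\mu$, the controls $\theta\equiv\pm1$ cost $\frac{1-t}2+g(\pm(1-t))$. Both costs have derivative $1/2$ at $t=0$. By \eqref{danskin} and compactness, for all small $h>0$ and large $n$,
\begin{align}\label{time}
\big|V^n(t,\bx)-V^n(0,\bx)-t/2\big|\le t/400
\end{align}
whenever $t\le h$ and the empirical measure of $\bx$ is within $(R+2)h$ of $\bar\mu$.

{\it Step 4: the trajectory cannot change branch.} Let $\bX_t$ be the vector of states under $u_n$. By strict convexity in $\theta$, $q_t=\delta_{\theta_t}$. By dynamic programming \cite{ENJ}, the conditional law of the continuation given $\mathcal F_t$ is almost surely optimal at $(t,\bX_t)$. Let $p_t$ be the gradient of its cost in $\bx$, and put $\vartheta_t=-p_t\cdot\tanh\bX_t$. The first order condition says that $\theta_t$ is the projection of $\vartheta_t$ onto $[-R,R]$ for almost every $t$. By \eqref{barrier} and compactness, the essential lower limit of $\vartheta_t$ at $t=0$ is at least $3/8$. Thus $Q_t>t/4$ for all small $t>0$, almost surely.

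Take $h\le\rho/2$, and $n$ so large that $\|b_n\|_\infty\le h$ and $|\tau_n|\le h$. Work on the event $A_n=\{\sup_{t\le h}|\sigma_nW_t|\le h\}$, with $t\le h$. Let $\bX'_t$ be $\bX_0$ with every coordinate translated by $\sigma_nW_t$. Let $p'_t$ be the gradient of the cost of an optimal control at $(0,\bX'_t)$. By \eqref{barrier}, $\vartheta'_t:=-p'_t\cdot\tanh\bX'_t\geq3/8$.

Put $\bw=\bX_t-\bX'_t$. Its coordinates are $O(t)$, so Lemma \ref{est}(b) gives
\[V^n(t,\bX'_t)\le V^n(t,\bX_t)-p_t\cdot\bw+Ct^2,\qquad V^n(0,\bX_t)\le V^n(0,\bX'_t)+p'_t\cdot\bw+Ct^2.\]
Adding these and using \eqref{time} yields $(p_t-p'_t)\cdot\bw\le t/200+Ct^2$.

In each coordinate, $\bw$ differs from both $Q_t\tanh\bX_t$ and $Q_t\tanh\bX'_t$ by at most $Cht$. The $\ell^1$ norms of $p_t$ and $p'_t$ are bounded. All these constants are independent of $n$ and $h$. Fixing $h$ small, we conclude that
\[Q_t(\vartheta'_t-\vartheta_t)\le t/100.\]
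Whenever $Q_t\geq t/4$, this gives $\vartheta_t\geq\frac38-\frac1{25}>\frac13$, and hence $\theta_t>\frac13$. So $Q_t-t/4$ cannot return to zero, and $Q_h\geq h/4$ on $A_n$.

The probability of $A_n$ tends to one. Any limit $u$ of $u_n$ is thus optimal at $\bar\mu$ and satisfies $Q_h\geq h/4$ almost surely. It must be the control $\theta\equiv1$, so $\vartheta(u)=1$. This contradicts $\vartheta(u_n)\le1/2$ and proves the claim.

Finally, let $N$ be even, so that $\bar\mu$ is the empirical measure of $N$ points. Centering and normalizing a nonconstant vector $\bx\in\R^N$ defines a smooth open map onto an $(N-2)$-sphere. This map is constant along our two-parameter families. By the claim, the image of the singular set contains a nonempty open set. The assertion on Hausdorff measure follows.
\end{proof}

\appendix
\section{Technical proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{est}]
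After subtracting $\sigma W$, equation \eqref{dyn} is an ODE with Lipschitz right side in $L^2(\mu;\R^d)$. By Gr\"onwall's inequality, $J$ is locally Lipschitz in $(s,\mu,b,\gamma,\eta,\sigma)$, uniformly in $u$.

For finitely supported $\mu$, the solution is continuous in $(W,q)$. Indeed, the solutions are equicontinuous along a converging sequence, and every limit solves the limit equation. Also $|j|\le C_\mu(1+\|W\|_\infty)$, and the law of $W$ is fixed. So $J$ is continuous in $u$ for such $\mu$. Density gives (a).

For (b), denote the right side of the asserted bound by $CB^2$. The linearization of the drift is the average against $q_t$ of the operator
\[(\mathcal A_t\chi)(z)=(\partial_xf+\partial_xb)(X_t^z)\chi(z)+\int\partial_\mu f(X_t^z,\mu_t)(X_t^{z'})\chi(z')\,\mu(dz').\]
This operator and its adjoint are bounded on $L^1(\mu)$, $L^2(\mu)$ and $L^\infty(\mu)$, independently of $\mu$. Hence the first variation $\dot X$ satisfies $\sup_t\|\dot X_t\|_{L^2(\mu)}\le CB$.

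The second variation $\ddot X$ solves the same linear equation, with the forcing $|s'|^2\sigma''W$ and with a source bounded pointwise by
\[C\big(|\dot X^z_t|^2+\|\dot X_t\|_{L^2(\mu)}^2+|s'|^2+\|b'\|_{(2)}^2\big).\]
Thus $\sup_t\|\ddot X_t\|_{L^1(\mu)}\le CB^2$. The first and second derivatives of the losses are bounded, so (b) follows.

For (c), let $P$ solve
\[-\frac d{dt}P_t=\int\mathcal A_t^*P_t\,q_t(d\theta)+\nabla_xL,\qquad P_T=\nabla_xU+\nabla_x\gamma.\]
It is bounded and Lipschitz in time. Differentiating $\int P_t\cdot\dot X_t\,d\mu$ in $t$ gives \eqref{first}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pmp}]
All constants below are independent of $R$ and $\mu$. Replacing $q_t$ by the Dirac mass at its mean preserves the states. It strictly lowers the cost unless $q_t$ is already a Dirac mass for almost every $t$. So $q_t=\delta_{\theta_t}$.

Write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Replace $\theta$ by $0$ after time $t$, on any event of $\mathcal F_t$. Since $F$ is bounded, the states change by at most $C\int_t^T|\theta|$. Optimality gives
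\[\frac\lambda2\E_t\int_t^T\big(|\theta-\eta|^2-|\eta|^2\big)\le C\,\E_t\int_t^T|\theta|.\]
Hence $\E_t\int_t^T|\theta|^2\le C$, and $\E_t\int_t^{t+h}|\theta|\le C\sqrt h$.

Iterated conditioning now yields $\E_t(\int_t^{t+h}|\theta|)^k\le k!(C\sqrt h)^k$; this is Khas'minskii's argument. Summing the exponential series on finitely many short intervals bounds $\E_t\exp(C_1\int_t^T|\theta|)$ for any fixed $C_1$. The adjoint equation gives $|P_t^z|\le C\exp(C\int_t^T|\theta|)$. So the right side of \eqref{foc} has norm less than some $R_0$. By the first order condition, $\theta_t$ is its projection onto $\Theta$. For $R\geq R_0$ the projection leaves it unchanged.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AW} M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.} 130, 1990.
\bibitem{BC} P. Bernard and G. Contreras. A generic property of families of Lagrangian systems. \emph{Ann. of Math.} 167, 2008.
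\bibitem{BCFH} B. Bonnet, C. Cipriani, M. Fornasier and H. Huang. A measure theoretical approach to the mean-field maximum principle for training NeurODEs. arXiv:2107.08707.
\bibitem{CJ} P. Cardaliaguet and B. Jourdain. Regularization of a mean-field SDE by an additive common noise: the conditional expectation case. arXiv:2605.11785.
\bibitem{CS} P. Cardaliaguet and P. E. Souganidis. Regularity of the value function and quantitative propagation of chaos for mean field control problems. arXiv:2204.01314.
\bibitem{CD} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.
\bibitem{DD} S. Daudin and F. Delarue. Genericity of Polyak--Lojasiewicz inequalities for entropic mean-field neural ODEs. arXiv:2507.08486.
\bibitem{Del} F. Delarue. Restoring uniqueness to mean-field games by randomizing the equilibria. \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 7, 2019.
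\bibitem{EHL} W. E, J. Han and Q. Li. A mean-field optimal control formulation of deep learning. \emph{Res. Math. Sci.} 6, 2019.
\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e. Compactification methods in the control of degenerate diffusions: existence of an optimal control. \emph{Stochastics} 20, 1987.
\bibitem{FT} R. Foguen Tchuendom. Uniqueness for linear-quadratic mean field games with common noise. \emph{Dyn. Games Appl.} 8, 2018.
\bibitem{Kry} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{LMMZ} H. Liao, A. R. M\'esz\'aros, C. Mou and C. Zhou. Convergence analysis of controlled particle systems arising in deep learning: from finite to infinite sample size. arXiv preprint, 2024.
\bibitem{Mane} R. Ma\~n\'e. Generic properties and problems of minimizing measures of Lagrangian systems. \emph{Nonlinearity} 9, 1996.
\bibitem{Phelps} R. R. Phelps. \emph{Convex Functions, Monotone Operators and Differentiability}. Second edition, Springer, 1993.
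\bibitem{VH} A. I. Vol'pert and S. I. Hudjaev. Cauchy's problem for degenerate second order quasilinear parabolic equations. \emph{Math. USSR-Sb.} 7, 1969.
\bibitem{Zaj} L. Zaj\'\i\v cek. On the differentiation of convex functions in finite and infinite dimensional spaces. \emph{Czechoslovak Math. J.} 29, 1979.
\end{thebibliography}

\end{document}
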